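# Hölder Expansions of Invariant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a compact group of orthogonal transformations of a finite-dimensional Euclidean space. A line is called *horizontal* if it is perpendicular to the orbits of $G$ that it meets. For symmetric matrices under conjugation these are the lines of commuting matrices. Let $k\ge1$ and $0<\alpha<1$. We show that if a continuous invariant function has an $\alpha$-Hölder $k$-th derivative along every horizontal line, with a common constant $L$, then it is $C^k$ and its full $k$-th derivative is $\alpha$-Hölder with constant $CL$. The factor $C$ depends only on $k$ and $\alpha$, and not on the group or the dimension. For bounded functions the same holds for the Hölder–Zygmund seminorms of every order $s>1$, integers included. For $\alpha=1$ there is no such factor: we construct torus actions for which the loss is at least logarithmic in the dimension.

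## 1 Introduction

This work concerns functions $f$ on a Euclidean space $V$ that are *invariant* under a compact group $G$ of orthogonal transformations:
$$f(gx)=f(x)\quad\text{for all } x\in V \text{ and } g\in G.$$
The best known examples are the spectral functions $\phi\circ\lambda$, where $\lambda$ lists the eigenvalues of a symmetric matrix and $\phi$ is permutation invariant. Their regularity can be read from the diagonal matrices. Lewis and Sendov [12] showed this for quadratic expansions. They also showed that, over a symmetric convex set, the Hessians of $\phi$ and $\phi\circ\lambda$ have the same extreme eigenvalues, so nothing is lost as the dimension grows. The transfer of the classes $C^{k,\alpha}$ is due to Ball [4], and that of $C^k$ to Sylvester [20]. For isotropy representations of symmetric spaces, see [6] for smooth functions and [17] for ultradifferentiable ones.

These results depend on a subspace that meets every orbit orthogonally, and few actions have one [7]. In general there is none for tuples of matrices, for tensors, or for the factors of a positive semidefinite matrix. For an arbitrary compact group, Schwarz [19] writes a smooth invariant function as a smooth function of the invariant polynomials, but in finite differentiability this loses derivatives [18]. Polynomial and $C^\infty$ transfer theorems under additional hypotheses appear in [13], [14] and [3]. We know of no earlier lossless test of higher-order regularity for general groups, and of no such estimate that is uniform in the group.

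Although a general action has no orthogonal subspace, it always has many orthogonal *lines*. We prove that these lines determine the Hölder regularity of an invariant function, up to a factor depending only on the order (Theorem 4.1 and Corollary 4.5). For example, a $C^{2,\alpha}$ bound along them gives a quadratic expansion in all directions, with remainder $O(\|h\|^{2+\alpha})$ and a universal constant. Theorem 6.1 shows that no universal constant exists for the supremum norm of the $k$-th derivative when $k\ge2$. In particular, the Hessian theorem of [12] does not extend to all groups, even up to a factor. This parallels the contrast between Hölder and Lipschitz functions of operators found by Aleksandrov and Peller [2].

The proof has two main steps. First, integrals of $f$ over lines generate Hamiltonian flows that preserve horizontality. Their Poisson brackets show that the whole gradient of $f$, including its transverse components, is regular along horizontal lines. Second, we complexify an arbitrary line and move each of its complex points towards a horizontal line. This step combines the minimal vectors of Kempf and Ness [10] with almost analytic extensions in the style of Mather [15] and Dyn'kin [8]. The relation between complexified horizontal geodesics and symplectic reduction goes back at least to Aguilar [1].

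## 2 Notation and definitions

Throughout, $V\ne\{0\}$ is a finite-dimensional Euclidean space and $G$ is a closed subgroup of $O(V)$. Its Lie algebra $\mathfrak g$ consists of skew-symmetric operators. Multilinear forms such as $\nabla^kf(x)$ carry the operator norm.

**Definition 2.1** *A pair $(x,h)\in V\times V$ is* **horizontal** *if $\langle \xi x,h\rangle=0$ for all $\xi\in\mathfrak g$. If also $h\neq0$, we call $t\mapsto x+th$ a* **horizontal line**.

Since $\langle\xi h,h\rangle=0$, if $(x,h)$ is horizontal then so is $(x+th,ch)$ for all real $t,c$. Every line through the origin is horizontal. If $gy$ is a point of the orbit $Gy$ nearest to $x$, then $(x,gy-x)$ is horizontal.

We write
$$\Delta_h^mf(x)=\sum_{j=0}^m(-1)^{m-j}\binom mj f(x+jh).$$

**Definition 2.2** *Let $s>0$ and $m=\lfloor s\rfloor+1$. The* **Hölder–Zygmund seminorm** *of $f$ and its* **horizontal** *counterpart are*
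$$[f]_s=\sup_{x,\ h\ne0}\frac{|\Delta_h^mf(x)|}{\|h\|^s},\qquad [f]_s^\perp=\sup_{\substack{(x,h)\text{ horizontal}\\ h\neq0}}\frac{|\Delta_h^mf(x)|}{\|h\|^s}.$$

For $s<1$ the two agree on invariant functions, by the remark on nearest points. We do not treat $s=1$. In Sections 3 and 4 we fix $s>1$ and put
$$m=\lfloor s\rfloor+1,\qquad \beta=\tfrac12\min\{1,s-1\},\qquad \gamma=\frac{\beta}{2+2\beta},\qquad a=1+\gamma .$$
Thus $0<\gamma\le1/6$ and $a<1+\beta<s<m$. In those sections $C$ denotes constants that depend only on $s$ and on fixed auxiliary functions of one variable. They never depend on $V$, $G$ or $f$.

A **modulus** is a positive function $\omega$ on $(0,\infty)$ such that $\omega(r)/r^a$ is nondecreasing and $\omega(r)/r^s$ is nonincreasing. We set $\omega(0)=0$. If $\omega(1)=1$, then $\omega(r)\le\max\{r^a,r^s\}$.

For a Schwartz function $\kappa$ on $\mathbb R$ we put $\hat\kappa(\sigma)=\int\kappa(t)e^{i\sigma t}\,dt$. The group $G$ acts complex linearly on $V_{\mathbb C}=V+iV$. For a function $F(p+iq)$ on $V_{\mathbb C}$ we write $\bar\partial F=\frac12(\nabla_pF+i\nabla_qF)$.

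## 3 Supporting results

We use the classical theorems of Jackson and Bernstein in the following form; see [16, Chapters 3 and 5].

**Theorem 3.1** *Let $u:\mathbb R^d\to\mathbb R$ be bounded and continuous, with $|\Delta_h^mu(x)|\le\omega(\|h\|)$ for all $x,h$, where $\omega$ is nondecreasing and $\omega(0+)=0$. For every $\lambda>0$ there is a uniformly convergent decomposition $u=\sum_{j\ge0}u_j$ such that the Fourier transform of $u_j$ is supported in the closed ball of radius $2^j\lambda$, and for all $l\ge0$*
$$\|\nabla^lu_0\|_\infty\le c\,\lambda^l\big(\|u\|_\infty+\omega(1/\lambda)\big),\qquad \|\nabla^lu_j\|_\infty\le c\,(2^j\lambda)^l\,\omega(2^{1-j}/\lambda)\quad(j\ge1).$$
*Here $c$ depends only on $d,m,l$.* ■

**Note 3.2** Summing these bounds gives two standard consequences. Let $k\ge1$ and $0<\alpha<1$.

(i) If $\omega(r)\le Mr^{k+\alpha}$ for $r\le1$, then $u$ is $C^k$ with bounded derivatives up to order $k$, and $\nabla^ku$ is $\alpha$-Hölder. The bounds depend only on $d,m,k,\alpha,M$ and $\|u\|_\infty$. (Take $\lambda=1$.)

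(ii) If $\omega(r)=Mr^{k+\alpha}$ for all $r$, the Hölder constant of $\nabla^ku$ is at most $c(m,k,\alpha)M$. (Let $\lambda\to0$.) The factor does not depend on $d$, because two points and $k$ directions lie in a subspace of dimension at most $k+2$.

Our main argument improves regularity that is already present. The next lemma supplies a small initial amount.

**Lemma 3.3** *Let $f:V\to\mathbb R$ be bounded, continuous and invariant, with $[f]_s^\perp<\infty$. Then $\sup_{x,h\neq0}|\Delta_h^mf(x)|/\|h\|^a<\infty$.*

**Proof.** By Note 3.2(i) in dimension one, there is $L>0$ such that for all horizontal $(x,v)$ with $\|v\|=1$ and all $t$,
$$|f'(x;v)|\le L,\qquad |f(x+tv)-f(x)-tf'(x;v)|\le L|t|^{1+\beta}.$$
Let $N(x)\in[0,L]$ be the supremum of $f'(x;v)$ over these $v$. Joining $x$ to the nearest point of $Gy$, we see that $f$ is $L$-Lipschitz and that
$$|f(y)-f(x)|\le N(x)\|y-x\|+L\|y-x\|^{1+\beta}\quad\text{for all }x,y. \tag{1}$$

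Given $x$ and $R>0$, choose a horizontal unit vector $v$ with $f'(x;v)\ge N(x)-LR^\beta$, and put $q_\pm=x\pm Rv$. Then $\pm(f(q_\pm)-f(x))\ge N(x)R-2LR^{1+\beta}$. Suppose $0<d=\|y-x\|\le\min\{1,R\}$. Applying (1) from $y$ to $q_\pm$ gives
$$\pm(f(y)-f(x))\ge N(x)R-N(y)\|q_\pm-y\|-6LR^{1+\beta}. \tag{2}$$
In particular $(N(x)-N(y))R\le2Ld+6LR^{1+\beta}$. Taking $R=d^{1/(1+\beta)}$, and then exchanging $x$ and $y$, we get $|N(x)-N(y)|\le8Ld^{2\gamma}$.

Now take $R=d^{1-\gamma}$. Since $\|q_\pm-y\|\le R\mp\langle v,y-x\rangle+d^2/(2R)$, the two inequalities in (2) yield
$$|f(y)-f(x)-N(x)\langle v,y-x\rangle|\le\frac{Ld^2}{2R}+16Ld^{2\gamma}R+6LR^{1+\beta}\le23Ld^a .$$
The vector $v$ depends only on $x$ and $d$. Using $y=x\pm h$ therefore bounds second differences by $46L\|h\|^a$ for $\|h\|\le1$. Boundedness of $f$ covers $\|h\|>1$. The result follows because $m\ge2$. ■

The next lemma is a regularized form of the Kempf–Ness construction [10]. The regularization avoids the singularities of the quotient space.

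**Lemma 3.4** *Let $F:V_{\mathbb C}\to\mathbb C$ be $C^1$ and $G$-invariant, and let $x,h\in V$ with $\|h\|=1$. For every $\eta>0$ there are a map $y_\eta:\mathbb C\to V_{\mathbb C}$ and a smooth subharmonic function $\rho_\eta$ on $\mathbb C$ with the following properties.*

*(i) $\|\operatorname{Im}y_\eta(\zeta)\|^2\le\rho_\eta(\zeta)\le(\operatorname{Im}\zeta)^2$, and $y_\eta(t)=x+th$ for real $t$.*

*(ii) The function $u_\eta=F\circ y_\eta$ is $C^1$, the function $b_\eta=\|\bar\partial F\|\circ y_\eta$ is continuous, and*
$$\Big|\frac{\partial u_\eta}{\partial\bar\zeta}\Big|\le b_\eta\Big(2\,\frac{\partial^2\rho_\eta}{\partial\zeta\,\partial\bar\zeta}\Big)^{1/2}.$$

*(iii) For fixed $\zeta$, the points $y_\eta(\zeta)$ stay bounded as $\eta\to0$, and $(p,q)$ is horizontal for each limit point $p+iq$.*

**Proof.** Identify $V$ with $\mathbb R^n$. The set $\Gamma=G\exp(i\mathfrak g)$ is a group of complex orthogonal matrices with Lie algebra $\mathfrak g_{\mathbb C}=\mathfrak g+i\mathfrak g$; see [5, Section III.8]. Let it act by left multiplication on the complex $n\times(n+1)$ matrices of rank $n$, with the Hermitian Frobenius inner product. Define $\mu(P)\in\mathfrak g^*$ by $\mu(P)(\xi)=\langle i\xi P,P\rangle$, and call $P$ *balanced* if $\mu(P)=0$.

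The matrix $i\xi$ is Hermitian, with spectrum symmetric about zero. Hence $\|e^{i\xi}P\|\to\infty$ as $\xi\to\infty$. Every $\Gamma$-orbit therefore has an element of least norm, and that element is balanced. For $\xi\neq0$ the function $t\mapsto\|e^{it\xi}P\|^2$ is strictly convex. So the balanced elements of a $\Gamma$-orbit form a single $G$-orbit, and they have least norm.

At a balanced $P$, the derivative of $\xi\mapsto\mu(e^{i\xi}P)$ at $0$ is the positive definite form $2\operatorname{Re}\langle\xi P,\xi'P\rangle$. The implicit function theorem gives a smooth map $Q\mapsto\xi(Q)\in\mathfrak g$, defined near $P$, such that
$$e^{i\xi(Q)}Q\text{ is balanced},\qquad \xi(Q)=O(\|\mu(Q)\|). \tag{3}$$

Put $Z(\zeta)=[\,x+\zeta h,\ \sqrt\eta\,I\,]$, and choose a balanced $P(\zeta)\in\Gamma Z(\zeta)$. Real matrices are balanced, so we may take $P=Z$ on the real axis. Let $y_\eta$ be the first column of $P$, and set
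$$\rho_\eta=\|\operatorname{Im}P\|^2=\tfrac12\big(\|P\|^2-\operatorname{Re}\operatorname{tr}Z^TZ\big). \tag{4}$$
The second equality holds because $P^TP=Z^TZ$. As $\|P\|\le\|Z\|$, we get $\rho_\eta\le\|\operatorname{Im}Z\|^2$, which proves (i).

Fix $\zeta_0$, and write $P_0=P(\zeta_0)=TZ(\zeta_0)$ with $T\in\Gamma$. Choose $\nu\in\mathfrak g_{\mathbb C}$ so that the holomorphic map
$$Q(\zeta)=e^{(\zeta-\zeta_0)\nu}\,TZ(\zeta)$$
has $Q'(\zeta_0)=\nu P_0+TZ'(\zeta_0)$ orthogonal to $\mathfrak g_{\mathbb C}P_0$. Then $\mu(Q(\zeta))=O(|\zeta-\zeta_0|^2)$. By (3), the map $\tilde P=e^{i\xi(Q)}Q$ is smooth near $\zeta_0$ and satisfies
$$\tilde P(\zeta)\in GP(\zeta),\qquad\tilde P=Q+O(|\zeta-\zeta_0|^2),\qquad\|\tilde P\|^2=\|Q\|^2+O(|\zeta-\zeta_0|^4).$$
By $G$-invariance we may compute $\rho_\eta$, $u_\eta$ and $b_\eta$ from $\tilde P$, so they have the stated regularity. The last term in (4) is harmonic. Hence at $\zeta_0$
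$$\frac{\partial^2\rho_\eta}{\partial\zeta\,\partial\bar\zeta}=\tfrac12\|Q'(\zeta_0)\|^2,\qquad \frac{\partial u_\eta}{\partial\bar\zeta}=\sum_j(\bar\partial F)_j(y_\eta)\,\overline{w_j},$$
where $w$ is the first column of $Q'(\zeta_0)$. This proves subharmonicity and (ii).

Finally, fix $z=x+\zeta h$ and write $P=[\,T_\eta z,\ \sqrt\eta\,T_\eta\,]$. As $\eta\to0$,
$$\|T_\eta z\|^2+\eta\|T_\eta\|^2=\min_{T\in\Gamma}\big(\|Tz\|^2+\eta\|T\|^2\big)\longrightarrow\inf_{T\in\Gamma}\|Tz\|^2 .$$
So $y_\eta=T_\eta z$ is bounded and $\eta\|T_\eta\|^2\to0$. Since $P$ is balanced, $\langle i\xi y_\eta,y_\eta\rangle\to0$ for each $\xi\in\mathfrak g$. For $y=p+iq$ we have $\langle i\xi y,y\rangle=2\langle\xi p,q\rangle$, and (iii) follows. ■

## 4 Expansions of invariant functions

This section is devoted to the following theorem.

**Theorem 4.1 (Horizontal Line Test)** *For every $s>1$ there is a constant $C(s)$ with the following property. For every finite-dimensional Euclidean space $V$, every closed subgroup $G$ of $O(V)$, and every bounded continuous $G$-invariant function $f:V\to\mathbb R$,*
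$$[f]_s^\perp\le[f]_s\le C(s)\,[f]_s^\perp .$$
*In particular, $[f]_s$ is finite whenever $[f]_s^\perp$ is.*

In the next three lemmas, $f$ is bounded, continuous and invariant, $\omega$ is a modulus, $M>0$, $0<\varepsilon\le1$, and
$$|\Delta_h^mf(x)|\le\begin{cases}M\omega(\|h\|)&\text{for all }(x,h),\\ \varepsilon M\omega(\|h\|)&\text{for horizontal }(x,h).\end{cases} \tag{5}$$
By Note 3.2(i), $f$ is $C^1$ with bounded gradient. We will show that the first bound in (5) improves when $\varepsilon$ is small.

For any $r>0$ we may replace $f$ by $f(r\,\cdot)/(M\omega(r))$ and $\omega$ by $\omega(r\,\cdot)/\omega(r)$. This preserves (5) and makes $M=\omega(1)=1$. We call it *normalizing at scale $r$*.

**Lemma 4.2** *Assume (5) with $M=\omega(1)=1$. Let $\kappa$ be a Schwartz function with $\hat\kappa$ supported in $[1,2]$. For $\tau\ge0$ define*
$$W_\tau(x,h)=\int_{\mathbb R} f(x+th)\,e^{-i\tau t}\kappa(t)\,dt .$$
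*On $\Omega=\{(x,h):\|h\|<3\}$ the following hold, with $C$ depending only on $s$ and $\kappa$:*

*(i) $\|\nabla W_\tau\|\le C(1+\tau)^{-\gamma}$;*

*(ii) $\nabla W_\tau$ is $\gamma$-Hölder with constant $C$;*

*(iii) $|W_\tau|\le C\varepsilon$ at horizontal pairs.*

**Proof.** Two points of $\Omega$ and one direction of differentiation lie in $E\times E$ for some subspace $E\subset V$ of dimension at most six. Apply Theorem 3.1 to $f|_E$ with $\lambda=(1+\tau)/4$.

The transform of $e^{-i\tau t}\kappa(t)$ is supported in $[1+\tau,2+\tau]$. For $\|h\|<3$, the transform of $t\mapsto u_0(x+th)$ is supported in $[-3\lambda,3\lambda]$. So $u_0$ contributes nothing to $W_\tau$.

Since $\omega(r)\le Cr^a$ for $r\le4$, the contribution of $u_j$, $j\geq 1$, has first derivatives bounded by $C(2^j\lambda)^{-\gamma}$ and second derivatives bounded by $C(2^j\lambda)^{1-\gamma}$. Summing the first bounds gives (i). Part (ii) follows from
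$$\sum_{j\ge1}\min\{(2^j\lambda)^{-\gamma},\ (2^j\lambda)^{1-\gamma}d\}\le Cd^\gamma\qquad(d>0).$$

For (iii), apply Theorem 3.1 to $u(t)=f(x+th)$, with the bound $\varepsilon\omega(3\,\cdot)$ and $\lambda=1/2$. Again $u_0$ contributes nothing, and $\|u-u_0\|_\infty\le C\varepsilon$. ■

The next lemma is the central step. It passes from the values of $f$ on horizontal lines to its full gradient on them. Put $\theta=\gamma^2/(2a)$.

**Lemma 4.3** *Assume (5). Let $\kappa$ be a Schwartz function with $\hat\kappa$ supported in $\{1\le|\sigma|\le2\}$. Then for $h\ne0$,*
$$\Big\|\int_{\mathbb R}\nabla f(x+th)\,\kappa(t)\,dt\Big\|\le CM\frac{\omega(\|h\|)}{\|h\|}\cdot\begin{cases}1&\text{for all }(x,h),\\ \varepsilon^\theta&\text{for horizontal }(x,h),\end{cases}$$
*where $C$ depends only on $s$ and $\kappa$.*

**Proof.** Splitting $\kappa$ in two and conjugating one part, we may assume that $\hat\kappa$ is supported in $[1,2]$. Normalizing at scale $\|h\|$, we may assume $M=\omega(1)=\|h\|=1$. The integral is then $\nabla_xW_0(x,h)$, so the first bound is Lemma 4.2(i).

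Let $(x,h)$ be horizontal. Write $W_\tau=P+iQ$ with $P,Q$ real, and consider the Poisson bracket
$$B_\tau=\langle\nabla_xP,\nabla_hQ\rangle-\langle\nabla_hP,\nabla_xQ\rangle .$$
By Lemma 4.2, $B_\tau$ is $\gamma$-Hölder on $\Omega$, with a constant $C$ independent of $\tau$.

The system
$$\dot x=\nabla_hQ,\qquad\dot h=-\nabla_xQ$$
has a continuous right side, bounded on $\Omega$ by a constant $C_1\ge1$. By Peano's theorem it has a solution starting at our pair and staying in $\Omega$ for $0\le t\le1/C_1$. Since $Q(gx,gh)=Q(x,h)$ for $g\in G$, along this solution
$$\frac d{dt}\langle\xi x,h\rangle=-\langle\nabla_hQ,\xi h\rangle-\langle\nabla_xQ,\xi x\rangle=0\qquad(\xi\in\mathfrak g).$$
So the solution consists of horizontal pairs, and $|P|\le C\varepsilon$ along it. On the other hand $dP/dt=B_\tau$. Integrating over $[0,T]$, with $T\le1/C_1$, we find that at the initial pair
$$T\,|B_\tau|\le C\varepsilon+CT^{1+\gamma}.$$
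The choice $T=\varepsilon^{1/a}/C_1$ gives
$$|B_\tau(x,h)|\le C\varepsilon^{\gamma/a}\quad\text{for all }\tau\ge0. \tag{6}$$

Now we vary $\tau$. Differentiating under the integral sign gives $\partial_\tau\nabla_xW_\tau=-i\nabla_hW_\tau$, and therefore
$$\frac{\partial}{\partial\tau}\|\nabla_xW_\tau\|^2=2B_\tau .$$
By (6) and Lemma 4.2(i), for every $\tau\ge0$,
$$\|\nabla_xW_0(x,h)\|^2\le C(1+\tau)^{-2\gamma}+C\tau\varepsilon^{\gamma/a}.$$
Take $\tau=\varepsilon^{-\gamma/(2a)}$. As $\gamma\le1/2$, the right side is at most $C\varepsilon^{2\theta}$. ■

**Lemma 4.4** *Assume (5). Then $|\Delta_h^mf(x)|\le C\varepsilon^\theta M\omega(\|h\|)$ for all $x,h\in V$.*

**Proof.** We may assume $h\neq0$ and normalize so that $M=\omega(1)=\|h\|=1$. Fix a smooth function $\chi$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $K$ be the Schwartz function with $\hat K(\sigma)=e^{-\sigma}\chi(\sigma)$, and define
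$$F(p+iq)=\int_{\mathbb R} f(p+tq)K(t)\,dt .$$
This function is bounded, $C^1$ and $G$-invariant, and it equals $f$ on $V$. Moreover,
$$\bar\partial F(p+iq)=\frac12\int_{\mathbb R}\nabla f(p+tq)\,(1+it)K(t)\,dt .$$
The transform of $(1+it)K(t)$ is $\hat K+\hat K'=e^{-\sigma}\chi'(\sigma)$, which is supported in $\{1\le|\sigma|\le2\}$. So $\bar\partial F$ vanishes when $q=0$, and Lemma 4.3 applies when $q\ne0$.

Apply Lemma 3.4, and put $\Phi(\zeta)=\max\{|\operatorname{Im}\zeta|^{a-1},|\operatorname{Im}\zeta|^{s-1}\}$. Parts (i) and (iii) of that lemma, with Lemma 4.3 and the continuity of $\bar\partial F$, give
$$b_\eta\le C\Phi,\qquad\limsup_{\eta\to0}b_\eta\le C\varepsilon^\theta\Phi\quad\text{pointwise}. \tag{7}$$

Tile $\mathbb C\setminus\mathbb R$ by the dyadic squares $S$ whose side $\ell_S$ equals their distance from the real axis. On the concentric square of side $2\ell_S$ we have $0\le\rho_\eta\le C\ell_S^2$. Integrating by parts against a cutoff supported there, and using subharmonicity, we obtain
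$$\int_S\frac{\partial^2\rho_\eta}{\partial\zeta\,\partial\bar\zeta}\,dA\le C\ell_S^2 . \tag{8}$$

Consider the rational function
$$R(\zeta)=\sum_{j=0}^m(-1)^{m-j}\binom mj\frac1{\zeta-j}=\frac{m!}{\zeta(\zeta-1)\cdots(\zeta-m)} .$$
We have $u_\eta(j)=f(x+jh)$. Apply the Cauchy–Pompeiu formula to $u_\eta$ at $0,\dots,m$ on a large disc. Since $u_\eta$ is bounded and $R=O(|\zeta|^{-m-1})$, the combined boundary term tends to zero as the radius grows. By Lemma 3.4(ii), (8) and the Cauchy–Schwarz inequality,
$$|\Delta_h^mf(x)|\le\frac1\pi\int_{\mathbb C}\Big|\frac{\partial u_\eta}{\partial\bar\zeta}\Big|\,|R|\,dA\le C\sum_S\ell_S\,\max_S|R|\,\Big(\int_Sb_\eta^2\,dA\Big)^{1/2}. \tag{9}$$

On each $S$, both $|R|$ and $\Phi$ vary by at most a factor $C$. So by (7) the term of (9) indexed by $S$ is at most $C\int_S\Phi|R|\,dA$, for every $\eta$. The integral $\int_{\mathbb C}\Phi|R|\,dA$ is finite, because the poles of $R$ are simple and $s<m$, and it depends only on $s$. We may therefore let $\eta\to0$ along a sequence and apply the reverse Fatou lemma, to each integral and then to the sum. The second part of (7) gives $|\Delta_h^mf(x)|\le C\varepsilon^\theta$. ■

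**Proof of Theorem 4.1.** The first inequality is trivial. Suppose $L=[f]_s^\perp<\infty$. For $\delta>0$ the function $\omega(r)=r^s+\delta r^a$ is a modulus. Let $M$ be the least number such that $|\Delta_h^mf(x)|\le M\omega(\|h\|)$ for all $x,h$. It is finite by Lemma 3.3.

If $M>L$, then (5) holds for every $\varepsilon\in(L/M,1]$. Lemma 4.4 and the minimality of $M$ give $1\le C\varepsilon^\theta$ for all these $\varepsilon$, and so $M\le C^{1/\theta}L$. In every case, then,
$$|\Delta_h^mf(x)|\le\max\{1,C^{1/\theta}\}\,L\,\big(\|h\|^s+\delta\|h\|^a\big).$$
The constant does not depend on $\delta$, and we let $\delta\to0$. ■

For orders that are not integers, we can drop boundedness and state the result in terms of expansions. Let $B_R$ be the open ball of radius $R$ about the origin, with $B_\infty=V$.

**Corollary 4.5** *Let $k\ge1$ be an integer, $0<\alpha<1$ and $0<R\le\infty$. Let $f:B_R\to\mathbb R$ be continuous and invariant. Suppose that along every horizontal line with unit speed, $f$ is $C^k$ and its $k$-th derivative is $\alpha$-Hölder with constant $L$. Then $f$ is $C^k$ on $B_R$. For $x,x+h\in B_{R/2}$,*
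$$\|\nabla^kf(x+h)-\nabla^kf(x)\|\le CL\|h\|^\alpha,$$
$$\Big|f(x+h)-\sum_{j=0}^k\frac1{j!}\nabla^jf(x)[h,\dots,h]\Big|\le CL\|h\|^{k+\alpha},$$
*where $C$ depends only on $k$ and $\alpha$.*

**Proof.** Put $s=k+\alpha$. It is enough to treat $R<\infty$. We use the one-variable interpolation inequality: if $|u|\le A$ on an interval of length $\ell$, and $u^{(k)}$ has Hölder constant $L$, then
$$|u^{(j)}|\le C\ell^{-j}(A+L\ell^s)\qquad(0\le j\le k). \tag{10}$$

Let $\psi$ be a smooth radial function with compact support in $B_R$. The function $f$ is bounded on a slightly larger closed ball, and every line that meets the support of $\psi$ meets that ball in a segment of length bounded below. By (10) and the product rule, $[\psi f]_s^\perp<\infty$. Theorem 4.1 and Note 3.2 show that $\psi f$ is $C^k$. Hence $f$ is $C^k$ on $B_R$.

The Taylor polynomial $T$ of $f$ of degree $k$ at the origin is invariant, and $f-T$ satisfies the hypotheses with the same $L$. Lines through the origin are horizontal, so $|f-T|\le LR^s$ on $B_R$.

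Now take $\psi(x)=\psi_0(\|x\|^2/R^2)$, where $\psi_0$ is a fixed smooth function equal to $1$ on $[0,1/4]$ and to $0$ on $[9/16,\infty)$. A line meeting the support of $\psi$ meets $B_R$ in a segment of length between $R$ and $2R$. Thus (10) gives $[\psi(f-T)]_s^\perp\le CL$. Theorem 4.1 and Note 3.2(ii) yield the first estimate, since $\nabla^kT$ is constant. The second follows from Taylor's formula. ■

**Note 4.6** With $L=0$ and $R=\infty$, we see that a continuous invariant function which is a polynomial of degree at most $k$ on every horizontal line is a polynomial of degree at most $k$.

## 5 Examples

All the spaces below carry the Frobenius norm, and $C(s)$ is always the constant of Theorem 4.1.

**Example 5.1** Let $O(n)$ act on the symmetric matrices by conjugation. The pair $(X,H)$ is horizontal exactly when $XH=HX$, that is, when $X$ and $H$ can be diagonalized simultaneously. Hence for every bounded continuous symmetric function $\phi$ on $\mathbb R^n$ and every $s>1$,
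$$[\phi]_s\le[\phi\circ\lambda]_s\le C(s)[\phi]_s .$$

**Example 5.2** Let $O(n)$ act on $d$-tuples of symmetric matrices by simultaneous conjugation. For $d\ge2$ there is no diagonal form. Still, the regularity of an invariant function is decided by the lines that satisfy the single matrix equation
$$\sum_{j=1}^d(X_jH_j-H_jX_j)=0 .$$
Since $C(s)$ does not depend on $n$, Theorem 4.1 also holds for bounded continuous invariant functions of $d$ symmetric Hilbert–Schmidt operators on $\ell^2$, with horizontality defined by this equation. To see this, apply the theorem to the leading $n\times n$ blocks and use their density.

**Example 5.3** Let $O(n_1)\times\dots\times O(n_d)$ act on tensors in $\mathbb R^{n_1\times\dots\times n_d}$, and write $X_{(j)}$ for the unfolding of $X$ with $n_j$ rows. A pair is horizontal exactly when every $X_{(j)}H_{(j)}^T$ is symmetric. Our constants depend neither on the sizes $n_j$ nor on the order $d$.

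**Example 5.4** The factorized function $f(X)=\phi(XX^T)$ on $\mathbb R^{n\times r}$ is invariant under right multiplication by $O(r)$. A pair is horizontal exactly when $X^TH$ is symmetric. So if $\phi$ is continuous, the $C^{k,\alpha}$ bounds of $f$, for $0<\alpha<1$, are determined by those of $\phi$ along the curves $(X+tH)(X+tH)^T$ with $X^TH=H^TX$, uniformly in $n$ and $r$.

## 6 The norm of $\nabla^kf$

By [12, Theorem 7.2], the supremum of the Hessian norm of a $C^2$ spectral function can be computed exactly from horizontal pairs. For general groups this fails by an unbounded factor, and the same happens at every higher integer order. The obstruction is the logarithmic growth of triangular truncation [11].

**Theorem 6.1** *For every integer $k\ge2$ there is $c_k>0$ with the following property. For each $n\ge2$ there are a torus acting orthogonally on $\mathbb R^{4n+1}$ and a bounded invariant $C^\infty$ function $f$ such that*
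$$|\nabla^kf(y)[h,\dots,h]|\le\|h\|^k\quad\text{for all horizontal }(y,h),$$
*while $\|\nabla^kf(y_0)\|\ge c_k\log n$ at some point $y_0$.*

**Proof.** In this proof $C$ depends only on $k$. Define $E_1,\dots,E_n\in\mathbb R^n$ by $(E_j)_l=1/(l-j+1)$ for $l\ge j$, and $(E_j)_l=0$ otherwise. If $|j-j'|=d\ge1$, then
$$0\le\langle E_j,E_{j'}\rangle\le\sum_{r\ge1}\frac1{r(r+d)}\le\frac{1+\log d}{d}.$$
Hence
$$\|E_{j'}\|\le C,\qquad\sum_j\langle E_j,E_{j'}\rangle^2\le C\quad\text{for every }j'. \tag{11}$$
Hilbert's inequality [9, Chapter IX] says that the matrix $(1/(r+r'))_{r,r'\ge1}$ has norm at most $\pi$. It gives
$$\sum_{j\le J}\langle E_j,v\rangle^2\le\pi^2\|v\|^2\quad\text{whenever }v_1=\dots=v_J=0. \tag{12}$$

*The construction.* Write $y=(p,u,z)\in\mathbb R\times\mathbb C^n\times\mathbb C^n$. We will choose small positive numbers $r_1,\dots,r_n$ in turn, with $r_{j+1}<r_j/2$ and with each $1/r_j$ a multiple of $n!$. Thus $E_j/r_j\in\mathbb Z^n$. Let $\vartheta\in(\mathbb R/2\pi\mathbb Z)^n$ fix $p$ and act by
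$$u_l\mapsto e^{i\vartheta_l}u_l,\qquad z_j\mapsto e^{i\langle E_j,\vartheta\rangle/r_j}z_j .$$
Where all $u_l\neq0$, put $\varphi_l=\arg u_l$. The functions $w_j=r_j^{-1}z_je^{-i\langle E_j,\varphi\rangle/r_j}$ are smooth and invariant there.

Fix three smooth functions:

- $A:\mathbb R\to\mathbb R$, equal to $t^{k-2}$ on $[-1,1]$ and supported in $[-2,2]$;
- $B:\mathbb C\to\mathbb R$, equal to $\operatorname{Re}w$ near $0$ and supported in the unit disc;
- $\chi:\mathbb R\to[0,1]$, equal to $1$ near $0$ and supported in $[-1,1]$.

Define $f=\sum_jf_j$, where
$$f_j=r_j^k\,\psi_j\,A(p/r_j)\,B(w_j),\qquad \psi_j=\chi\Big(\sum_{l<j}|z_l|^2/r_l^2\Big)\prod_{l=1}^n\chi\big(n(|u_l|^2-1)\big).$$
The function $f$ is bounded, smooth and invariant. Note that $\psi_j$ does not depend on $r_j$.

*The separate terms.* Let $y\in\operatorname{supp}f_j$, and let $h=(\dot p,\dot u,\dot z)$ be a unit vector. Put $\dot\varphi_l=\operatorname{Im}(\dot u_l/u_l)$ and $e_j=\langle E_j,\dot\varphi\rangle$. Then $\|\dot\varphi\|\le2$, $|e_j|\le C$ and $|w_j|\le1$. The number $\nabla^kf_j(y)[h,\dots,h]$ is the $k$-th derivative at $t=0$ of
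$$r_j^{-k}f_j(y+r_jth)=\psi_j(y+r_jth)\,A(p/r_j+t\dot p)\,B\big((w_j+t\tilde z_j)e^{-i\sigma_j(t)}\big).$$
Here $|\tilde z_j|=|\dot z_j|$ and $\sigma_j(t)=r_j^{-1}\langle E_j,\varphi(u+r_jt\dot u)-\varphi(u)\rangle$, so $\sigma_j(0)=0$ and $\sigma_j'(0)=e_j$.

At $t=0$, the derivatives of $\sigma_j$ of orders $2,\dots,k$ and those of $\psi_j(y+r_jth)$ of orders $1,\dots,k$ are $O(r_j)$. This holds uniformly in $y$ and $h$, once $n,r_1,\dots,r_{j-1}$ are fixed. We choose $r_j$ so small that $\nabla^kf_j(y)[h,\dots,h]$ always lies within $1/n$ of
$$\psi_j(y)\,\frac{d^k}{dt^k}\Big|_{t=0}A(p/r_j+t\dot p)\,B\big((w_j+t\tilde z_j)e^{-ie_jt}\big). \tag{13}$$

Expand (13) by the product rule. The $l$-th derivative of the factor $B$ is at most $C(|\dot z_j|+|e_j|)^l$ in absolute value. The terms with $l\le1$ contain $A^{(k)}$ or $A^{(k-1)}$. They vanish unless $r_j\le|p|\le2r_j$, which holds for at most one $j$. The terms with $l\ge2$ are bounded by $C(|\dot z_j|^2+e_j^2)$. Consequently, if $J$ is the largest index with $y\in\operatorname{supp}f_J$, then
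$$|\nabla^kf(y)[h,\dots,h]|\le C+C\sum_{j\le J}e_j^2 . \tag{14}$$

*Horizontal pairs.* Put $v=(|u_l|^2\dot\varphi_l)_{l=1}^n$, so that $\|v-\dot\varphi\|\le2/n$. Horizontality of $(y,h)$ says that
$$v=-\sum_jb_jE_j,\qquad\text{where } b_j=r_j^{-1}\operatorname{Im}(\bar z_j\dot z_j).$$
We have $|b_j|\le|w_j||\dot z_j|$, and $\sum_{j\le J}|w_j|^2\le2$ on the support of $f_J$. Hence $\sum_{j\le J}|b_j|\le\sqrt2$.

Write $v=v'+v''$ with $v'=-\sum_{j\le J}b_jE_j$. By (11), $\|v'\|\le C$ and $\sum_j\langle E_j,v'\rangle^2\le C$. The vector $v''$ then has norm at most $C$, and its first $J$ coordinates vanish, so (12) applies to it. Finally, $\sum_j\langle E_j,\dot\varphi-v\rangle^2\le C/n$. Together these give $\sum_{j\le J}e_j^2\le C$. So (14) is bounded by $C$ for all horizontal pairs with $\|h\|=1$.

*A pair that is not horizontal.* Let $\mathbf 1=(1,\dots,1)$, $e=\mathbf 1/\sqrt n$, $y_0=(0,\mathbf 1,0)$ and $h_0=(1,ie,ie)$, so that $\|h_0\|=\sqrt3$. Along $y_0+th_0$ we have $\varphi=te+O(t^3)$. For small $t$,
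$$f(y_0+th_0)=\frac{t^{k-1}}{\sqrt n}\sum_jr_j\sin\frac{\langle E_j,\varphi\rangle}{r_j}=\frac{t^k}{n}\sum_j\langle E_j,\mathbf 1\rangle+O(t^{k+2}).$$
The coefficient of $t^k$ is
$$\frac1n\sum_{j=1}^n\Big(1+\frac12+\dots+\frac1j\Big)\ge\frac{\log n!}{n}\ge\frac12\log n .$$
Dividing $f$ by the horizontal bound $C$ completes the proof. ■

**Remark 6.2** Theorem 6.1 shows that Corollary 4.5 is false for $\alpha=1$, for every $k\ge1$. Theorem 4.1 with integer $s$ is the substitute that survives. We do not know whether the logarithmic loss in Theorem 6.1 is the worst possible.
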